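# Nearly optimal communication for distributed multi-task learning with the nuclear norm

Claude

*Autonomous unpublished manuscript*

**Abstract:** A network of $N$ agents minimizes a sum of private convex losses, one for each column of a $d\times N$ matrix, plus the nuclear norm of that matrix. We give a deterministic algorithm that reaches relative error $\epsilon$ after $O(\epsilon^{-1}\log^4(Nd/\epsilon))$ sweeps of a token through the network, with $O(d^2\epsilon^{-1}\log^6(Nd/\epsilon))$ bits on each link. The losses are arbitrary nonnegative closed convex functions. No Lipschitz constant, radius, smoothness parameter or condition number enters the bounds. Two lower bounds match these up to logarithms: fixed accuracy requires $\Omega(d^2)$ bits, and for $\epsilon\ge d^{-1/5}$ every protocol with polynomial communication requires $\Omega(1/(\epsilon\log d))$ sweeps.

*Keywords:* Distributed optimization; multi-task learning; nuclear norm; communication complexity

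## 1. INTRODUCTION

Mateos-Núñez and Cortés (2015) observed that agents whose models are coupled by the nuclear norm only need to agree on a $d\times d$ matrix, however large the network is. This paper asks how much communication that agreement costs. We show that, for every family of nonnegative convex losses and any fixed relative accuracy, the whole problem can be solved for the cost of sending one such matrix over each link, up to logarithmic factors. In general it cannot be solved for less.

*Literature review:* The dynamics of Mateos-Núñez and Cortés (2015) build on the variational formula of Argyriou et al. (2008). They solve a smoothed problem on a compact domain at rate $1/\sqrt t$, with constants that depend on the data and on the smoothing. Mardani et al. (2012) use a nonconvex factorization. Wang et al. (2016) and Zheng et al. (2018) study master-worker methods whose guarantees depend on norm bounds and on regularity of the losses. Kümmerle et al. (2026) obtain linear rates for centralized reweighted least squares under a null space property. For arbitrary convex losses, the natural benchmark is the alternating direction method of multipliers, with singular value thresholding computed from a Gram matrix. Its ergodic estimate (He and Yuan, 2012) involves the Frobenius radius $\sqrt d$ of the spectral ball. After tuning, this gives order $\sqrt d/\epsilon$ rounds and $d^{5/2}/\epsilon$ numbers per link. General communication bounds for convex optimization appear in (Arjevani and Shamir, 2015; Ghadiri et al., 2024).

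Polylogarithmic dependence on the dimension is known for more structured problems. These include explicit positive semidefinite programs (Allen-Zhu et al., 2016), box-simplex and box-spectraplex games (Sherman, 2017; Jambulapati and Tian, 2023), and streaming matching (Assadi et al., 2022). For sequential allocation over the semidefinite cone, Eghbali et al. (2018) rely on potentials whose gradients are monotone in the semidefinite order. The matrix exponential lacks this property.

We borrow several ideas: exponential congestion prices (Awerbuch et al., 1993), matrix multiplicative weights (Arora and Kale, 2007), optimistic predictions (Rakhlin and Sridharan, 2013), growing metrics (Duchi et al., 2011), corrected Gauss–Seidel steps (He et al., 2012), and Sherman's price-weighted quadratics. Negative regret terms are used in a similar spirit by Agarwal et al. (2017). Our dyadic chaining is that of the Rademacher–Menshov inequality, which also appears in streaming principal component analysis (Price and Xun, 2024).

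*Statement of contributions:* Our main result, Theorem 5.4, solves the exact nuclear-norm problem with arbitrary convex losses, including hard constraints, in $\mathrm{polylog}(Nd/\epsilon)/\epsilon$ sweeps of quantized $d\times d$ messages. We know of no earlier method with messages of this size whose number of sweeps is polylogarithmic in both $N$ and $d$ for this class, even at fixed accuracy. The design rests on two devices. The first is an increasing matrix of small trace that dominates all the common prices used so far. The second is a multiscale penalty that lets agents respond in turn at only a polylogarithmic cost in $N$. Theorems 6.1 and 6.2 show that the factor $d^2$ in the bits and the factor $1/\epsilon$ in the sweeps are each necessary, even for randomized protocols with unlimited local computation.

## 2. PRELIMINARIES

Here we fix the notation and the communication model, and recall the characterizations of the nuclear norm that we need.

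*Notational conventions.* The space $\mathbb S^d$ of symmetric matrices carries the semidefinite order $\preceq$ and the inner product $\langle A,B\rangle=\operatorname{tr}(AB)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\mathcal F}$ and $\|\cdot\|_*$. For tuples in $(\mathbb S^d)^N$ we set $\langle A,B\rangle=\sum_i\langle A_i,B_i\rangle$. An $N\times N$ matrix acts on a tuple by $(KA)_i=\sum_jK_{ij}A_j$. Maps on $\mathbb S^d$ act componentwise, so linear ones commute with this action.

The function $X\mapsto\operatorname{tr}e^X$ is strictly convex and nondecreasing on $\mathbb S^d$, with gradient $e^X$. It satisfies the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$; see (Bhatia, 1997).

*Graphs and communication.* The network is a connected undirected graph, with agents numbered in depth-first order along a spanning tree. In a *sweep*, a token visits agents $1,\dots,N$ and returns in reverse order. It crosses each link at most four times. As usual in communication complexity, local computation is exact and free. Our algorithm uses only matrix functions and convex subproblems.

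*Variational characterizations of the nuclear norm.* As in (Mateos-Núñez and Cortés, 2015), we write quadratic forms through Fenchel conjugacy:

$$\psi(w,D):=\sup_{x\in\mathbb R^d}\big(2x^\top w-x^\top Dx\big).\tag{1}$$

This function is nonnegative, closed, jointly convex, and nonincreasing in $D\in\mathbb S^d$. It equals $w^\top D^\dagger w$ when $D\succeq0$ and $w$ lies in the column space of $D$. Hence, for $W=[w_1|\dots|w_N]$ and $D=\sqrt{WW^\top}$,

$$\sum_i\psi(w_i,D)=\operatorname{tr}D=\|W\|_*.\tag{2}$$

We also use the duality $\|W\|_*=\max\{\sum_ix_i^\top w_i:\sum_ix_ix_i^\top\preceq \mathrm I\}$.

## 3. OPTIMIZATION WITH NUCLEAR NORM REGULARIZATION

Agent $i$ knows a proper closed convex function $f_i:\mathbb R^d\to[0,\infty]$. For a common $\gamma>0$, the network must solve

$$F^*:=\min_WF(W),\qquad F(W):=\sum_{i=1}^Nf_i(w_i)+\gamma\|W\|_*.\tag{3}$$

The minimum exists by coercivity. For $\epsilon\in(0,1]$, a protocol finds an *$\epsilon$-solution* if each agent outputs its own column and $F(W)\le(1+\epsilon)F^*$. This covers multi-task feature learning and matrix completion, with constraints encoded by infinite values. Multiplying $F$ by $2/\gamma$, we assume $\gamma=2$.

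### 3.1 Prices and demands

Define

$$\varphi_i(D):=\min_w\big(f_i(w)+\psi(w,D)\big).$$

Since $\psi(w,D)\ge2\|w\|_2-\|D\|$, the sublevel sets in $w$ are bounded, locally uniformly in $D$. Thus the minimum is attained and $\varphi_i$ is closed. It is also proper, convex and nonincreasing.

A *response* of agent $i$ is a triple $(\Pi,Y,w)$ such that $-Y\in\partial\varphi_i(\Pi)$ and $w$ attains $\varphi_i(\Pi)$. We call $\Pi$ the price and $Y$ the demand. Monotonicity of $\varphi_i$ implies $Y\succeq0$. An *allocation* is a tuple $Y^\circ$ with $Y_i^\circ\succeq0$ and $S^\circ:=\sum_iY_i^\circ\preceq\mathrm I$.

The next result allows different agents to face different prices.

**Proposition 3.1. (Error in terms of prices and demands):** Let $(\Pi_i^s,Y_i^s,w_i^s)$ be responses for $s=1,\dots,t$. Put $S^s:=\sum_iY_i^s$ and $\bar W^t:=\frac1t\sum_sW^s$. Let $W^*$ solve (3) and put $D^*:=\sqrt{W^*W^{*\top}}$. Then some allocation $Y^\circ$ satisfies

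$$t\big(F(\bar W^t)-F^*\big)\le\sum_{s=1}^t\langle\Pi^s,Y^\circ-Y^s\rangle+\Big\langle D^*,\sum_{s=1}^t(S^s-\mathrm I)\Big\rangle.\tag{4}$$

*Proof.* Choose $x_i$ attaining $\|\bar W^t\|_*$ in the dual formula, and set $Y_i^\circ=x_ix_i^\top$. Convexity and (1) give

$$tF(\bar W^t)\le\sum_{s,i}\big(f_i(w_i^s)+2x_i^\top w_i^s\big)\le\sum_{s,i}\big(\varphi_i(\Pi_i^s)+\langle\Pi_i^s,Y_i^\circ\rangle\big).$$

The subgradient inequality gives $\varphi_i(\Pi_i^s)\le\varphi_i(D^*)+\langle Y_i^s,D^*-\Pi_i^s\rangle$. Finally, $\sum_i\varphi_i(D^*)\le F^*-\operatorname{tr}D^*$ by (2). ∎

### 3.2 Obstacles to a dimension-free rate

Choosing prices that keep the right side of (4) small raises three difficulties.

(i) Demands have no useful a priori bound. A price that rises exponentially during a sweep restrains them. However, the exponential is not operator monotone, so the last price need not dominate the earlier ones.

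(ii) A rate $1/t$ calls for a penalty on unexpected changes in the total demand. Such a penalty is not separable across agents.

(iii) Measuring this penalty in the Frobenius norm costs a power of $d$. We need a weight of small trace that dominates the common prices, which are not known in advance.

## 4. DISTRIBUTED COORDINATION ALGORITHM

Section 4.1 provides the tool for (i) and (iii), and Section 4.2 the tool for (ii). Section 4.3 combines them.

### 4.1 Increasing envelopes of matrix exponentials

For an integer $l\ge1$, let $l^-$ be $l$ minus the largest power of two dividing it.

**Lemma 4.1. (Envelope):** Let $X_0\preceq\dots\preceq X_n$, with $n<2^{m-1}$ for an integer $m$. Put $M_j:=e^{X_j/2}$ and

$$P_j:=m\Big(M_0^2+\sum_{l=1}^j(M_l-M_{l^-})^2\Big).\tag{5}$$

Then $P_0\preceq\dots\preceq P_n$, $\;e^{X_j}\preceq P_j$, and $\operatorname{tr}P_j\le m^2\operatorname{tr}e^{X_j}$.

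*Proof.* Monotonicity is immediate. Following $j,j^-,(j^-)^-,\dots,0$ writes $M_j$ as $M_0$ plus at most $m-1$ of the increments in (5). Symmetric matrices satisfy $(\sum_{l=1}^rB_l)^2\preceq r\sum_lB_l^2$, so $M_j^2\preceq P_j$.

For $a<b$, Golden–Thompson gives $\operatorname{tr}(M_aM_b)\ge\operatorname{tr}e^{(X_a+X_b)/2}\ge\operatorname{tr}e^{X_a}$. Therefore

$$\operatorname{tr}(M_b-M_a)^2\le\operatorname{tr}e^{X_b}-\operatorname{tr}e^{X_a}.$$

The intervals $(l^-,l]$ have at most $m-1$ different lengths, and those of equal length are disjoint. Summing over each length yields $\operatorname{tr}P_j\le m(\operatorname{tr}e^{X_0}+(m-1)\operatorname{tr}e^{X_j})$. ∎

### 4.2 A multiscale penalty

We make $N$ a power of two by letting the last agent simulate extra agents with zero loss. This does not change $F^*$, and discarding their columns does not increase $F$.

Let $k:=1+\log_2N$. For $0\le\ell<k$, partition the agents into consecutive *blocks* of size $2^\ell$. Let $(J_\ell)_{ij}$ be one if $i$ and $j$ share such a block, and zero otherwise. Define

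$$K:=\sum_{\ell=0}^{k-1}J_\ell,\qquad\Gamma:=K^{-1}\big(\mathrm I-\tfrac1N\mathbf 1\mathbf 1^\top\big).$$

Let $L$ be lower triangular, with $L_{ii}=K_{ii}=k$ and $L_{ij}=2K_{ij}$ for $j<i$.

**Lemma 4.2. (Properties of the multiscale matrices):**

(a) $\mathrm I\preceq K\preceq2N\mathrm I$.

(b) $\Gamma$ is a linear combination of the $J_\ell$. Moreover $0\preceq\Gamma\preceq K^{-1}$, $\;\Gamma\mathbf 1=0$, and $\Gamma K=\mathrm I-\frac1N\mathbf 1\mathbf 1^\top$.

(c) $L+L^\top=2K$ and $\|K^{-1/2}LK^{-1/2}\|\le k$.

*Proof.* The matrices $2^{-\ell}J_\ell$ are nested orthogonal projections, from $\mathrm I$ down to $\frac1N\mathbf 1\mathbf 1^\top$. Their span is a commutative algebra with identity, so it contains $K^{-1}$. This gives (a) and (b).

For a block $B$, write $x_B=\sum_{i\in B}x_i$, so that $x^\top Kx=\sum_Bx_B^2$. If $|B|\ge2$, let $B_1,B_2$ be its first and second halves, and let $k_B\le k-1$ count the blocks containing $B$. Grouping pairs of agents by their smallest common block gives

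$$y^\top(L-K)x=\sum_{|B|\ge2}k_B\,(y_{B_2}x_{B_1}-y_{B_1}x_{B_2}).$$

By Cauchy–Schwarz this is at most $(k-1)\sqrt{x^\top Kx}\sqrt{y^\top Ky}$, which proves (c). ∎

### 4.3 Sweep dynamics

*Parameters and units.* Set

$$m:=30+\lceil2\log_2(Nd/\epsilon)\rceil,\qquad T:=\lceil6m^4/\epsilon\rceil,$$

$$\lambda:=\frac1{4m^2},\quad\theta:=\frac1{20m^2},\quad\mu:=\frac1{40m^2},\quad\eta:=\frac1{4m^3},\quad\delta:=\frac1{8m^2NT}.$$

Since $140m^4\le2^{m/2+14}$ for $m\ge30$, we have

$$140\,m^4Nd/\epsilon\le2^{m-1}.\tag{6}$$

In particular $N,T<2^{m-1}$ and $k\le m$.

Let $v:=\max_i\min_w(f_i(w)+2\|w\|_2)$, so that $v\le F^*\le Nv$. If $v=0$, then $W=0$ is optimal. Otherwise, a preliminary sweep whose token is a single binary exponent makes $\lfloor\log_2v\rfloor$ known to everyone. Replacing each $f_i(w)$ by $cf_i(w/c)$ multiplies solutions and their values by $c$. We can therefore choose units in which

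$$10m^2d/\epsilon\le F^*\le20m^2Nd/\epsilon.\tag{7}$$

*Quantization.* For $A\in\mathbb S^d$, obtain $\lceil A\rceil$ by rounding each entry of $A+\frac\delta2\mathrm I$ to the nearest multiple of $\delta/d$. Then $A\preceq\lceil A\rceil\preceq A+\delta\mathrm I$.

*Distributed sweep dynamics for nuclear optimization.* Define the jointly convex potential

$$g(A,R):=\tfrac1\eta\operatorname{tr}e^{\eta(A-R)}+\tfrac1\mu\operatorname{tr}e^{\mu R}.$$

Start from $H_0=R_0=z_1=U_i^0=0\in\mathbb S^d$. For $t=1,\dots,T$, perform the following steps.

**Step 1 (common price and metric).** Every agent computes

$$A_t:=H_{t-1}+z_t-(1+N\delta)\mathrm I,\qquad R_t:=\arg\min_{R\succeq R_{t-1}}g(A_t,R),\qquad D_t:=e^{\eta(A_t-R_t)}.$$

Let $P_t$ be the envelope (5) of $\mu R_0,\dots,\mu R_t$, and put $\mathcal L_tX:=\frac12(P_tX+XP_t)$.

**Step 2 (predicted demands).** Set

$$V_i^t:=\theta\mathcal L_t^{-1}U_i^{t-1},\qquad Z_i^t:=\tfrac1Nz_t+\sum_j\Gamma_{ij}\lceil V_j^t\rceil.$$

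**Step 3 (responses).** Start with $\hat S_0^t=0$. In the order $i=1,\dots,N$, agent $i$ finds a response $(\Pi_i^t,Y_i^t,w_i^t)$ satisfying

$$\begin{aligned}\Pi_i^t&=D_t+E_i^t+6\eta\,\mathcal L_tC_i^t,\\ E_i^t&:=\exp\big(\lambda(\hat S_{i-1}^t+Y_i^t)\big),\\ C_i^t&:=k(Y_i^t-Z_i^t)+2\sum_{j<i}K_{ij}\lceil Y_j^t-Z_j^t\rceil.\end{aligned}\tag{8}$$

It then sets $\hat S_i^t:=\hat S_{i-1}^t+\lceil Y_i^t\rceil$. We write $\hat S^t:=\hat S_N^t$.

**Step 4 (updates).** Set

$$U_i^t:=U_i^{t-1}+\mathcal L_tC_i^t,\qquad H_t:=H_{t-1}+\hat S^t-(1+N\delta)\mathrm I.$$

Let $z_{t+1}$ be the projection of $z_t+\frac\theta N\sum_i\lceil C_i^t\rceil$ onto $\{z:0\preceq z\preceq\mathrm I\}$ in the norm

$$\|X\|_t^2:=\langle X,\mathcal L_tX\rangle=\operatorname{tr}(P_tX^2).$$

At the end, agent $i$ outputs $\frac1T\sum_tw_i^t$.

These steps are well defined. The minimization in Step 1 is coercive and strictly convex, and $P_t\succeq P_0=m\mathrm I$. As a function of $Y=Y_i^t$, the price in (8) is the gradient of a differentiable strongly convex function $c(Y)$. The unique minimizer of $\varphi_i^*(-Y)+c(Y)$, where $\varphi_i^*$ is the convex conjugate, satisfies $-Y\in\partial\varphi_i(\nabla c(Y))$. It thus provides the required response.

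The matrix $R_t$ withholds part of the accumulated excess demand from the common price, and the withheld part pays for the growth of $P_t$. The optimality conditions of Step 1 and Lemma 4.1 give

$$D_t\preceq e^{\mu R_t}\preceq P_t,\qquad\langle e^{\mu R_t}-D_t,R_t-R_{t-1}\rangle=0,\qquad 40\operatorname{tr}P_t\le g(A_t,R_t).\tag{9}$$

## 5. CONVERGENCE ANALYSIS

We bound the contribution to (4) of each of the three terms of the price. On tuples, define

$$(X,X')_s:=\langle X,K\mathcal L_sX'\rangle,\qquad|X|_s^2:=(X,X)_s=\sum_B\Big\|\sum_{i\in B}X_i\Big\|_s^2,$$

where $B$ ranges over all blocks. Put

$$\Delta^s:=Y^s-Z^s,\qquad a_s:=|\Delta^s|_s,\qquad\tau_s:=\operatorname{tr}e^{\lambda\hat S^s}.$$

We repeatedly use $\|X\|_s^2\le\|X\|^2\operatorname{tr}P_s$. In the next two lemmas, $Y^\circ$ is any allocation.

**Lemma 5.1. (Congestion term):** For every $s$,

$$\langle E^s,Y^\circ-Y^s\rangle\le\frac d\lambda-\frac{\tau_s}{2\lambda}.$$

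*Proof.* Drop the index $s$ and put $X_i=\lambda(\hat S_{i-1}+Y_i)$. Then

$$\lambda\hat S_{i-1}\preceq X_i\preceq\lambda\hat S_i\preceq X_i+\lambda\delta\mathrm I.$$

By Lemma 4.1, the matrices $E_i=e^{X_i}$ have a common upper bound of trace at most $m^2\tau$. Hence $\langle E,Y^\circ\rangle\le m^2\tau$. On the other hand, convexity gives

$$\lambda\langle E_i,Y_i\rangle\ge\operatorname{tr}e^{X_i}-\operatorname{tr}e^{\lambda\hat S_{i-1}}\ge(1-\lambda\delta)\operatorname{tr}e^{\lambda\hat S_i}-\operatorname{tr}e^{\lambda\hat S_{i-1}}.$$

Summing, $\langle E,Y\rangle\ge(\tau-d)/\lambda-N\delta\tau$. The claim follows from $m^2+N\delta\le1/(2\lambda)$. ∎

**Lemma 5.2. (Multiscale term):** For every $t\le T$,

$$\sum_{s=1}^t\langle\mathcal L_sC^s,Y^\circ-Y^s\rangle\le12m^3\operatorname{tr}P_t-\frac12\sum_{s=1}^ta_s^2.$$

*Proof.* By (8), we can write

$$b^s:=K^{-1}C^s=K^{-1}L\Delta^s+e^s,\qquad e^s:=K^{-1}(L-k\mathrm I)(\lceil\Delta^s\rceil-\Delta^s).$$

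Also put $\tilde e^s:=\Gamma(\lceil V^s\rceil-V^s)$ and $\xi_s:=3mN\delta\sqrt{\operatorname{tr}P_s}$.

By Lemma 4.2, the maps $K^{-1}L$, $K^{-1}(L-k\mathrm I)$ and $\Gamma$ have norms at most $m$, $2m$ and $1$ with respect to $|\cdot|_s$. A tuple of rounding errors has squared norm at most $2N^2\delta^2\operatorname{tr}P_s$. Consequently,

$$|e^s|_s,\ |\tilde e^s|_s\le\xi_s,\qquad\beta_s:=|b^s|_s\le ma_s+\xi_s.$$

Step 2 and Lemma 4.2(b) give the decomposition

$$Y_i^s-Y_i^\circ=(\Delta^s+\tilde e^s)_i+(\Gamma V^s-\Gamma KY^\circ)_i+\tfrac1N(z_s-S^\circ).$$

We pair $\mathcal L_sC^s$ with each of the three parts.

*First part.* Since $L+L^\top=2K$, we have $(K^{-1}L\Delta^s,\Delta^s)_s=a_s^2$. Thus

$$\langle\mathcal L_sC^s,\Delta^s+\tilde e^s\rangle=(b^s,\Delta^s+\tilde e^s)_s\ge a_s^2-\xi_sa_s-\xi_s\beta_s.\tag{10}$$

*Second part.* Let $h_s:=\langle U^s,\Gamma\mathcal L_s^{-1}U^s\rangle$ and $h_0:=0$. The operators $\mathcal L_s$ increase with $s$, so their inverses decrease. Expanding $U^s=U^{s-1}+\mathcal L_sC^s$ and using $0\preceq\Gamma\preceq K^{-1}$ gives

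$$h_s\le h_{s-1}+\tfrac2\theta\langle\mathcal L_sC^s,\Gamma V^s\rangle+\beta_s^2.$$

Cauchy–Schwarz for the form $\Gamma\mathcal L_t^{-1}$, applied to $U^t$ and $K\mathcal L_tY^\circ$, gives

$$\langle U^t,\Gamma KY^\circ\rangle\le\sqrt{h_t}\,|Y^\circ|_t\le\tfrac\theta2h_t+\tfrac1{2\theta}|Y^\circ|_t^2.$$

Every block sum of $Y^\circ$ lies between $0$ and $\mathrm I$, and so dominates its own square. The block sums of each size add up to $S^\circ$, whence $|Y^\circ|_t^2\le m\operatorname{tr}P_t$. Since $U^t=\sum_{s\le t}\mathcal L_sC^s$, we obtain

$$\sum_{s\le t}\langle\mathcal L_sC^s,\Gamma V^s-\Gamma KY^\circ\rangle\ge-\frac m{2\theta}\operatorname{tr}P_t-\frac\theta2\sum_{s\le t}\beta_s^2.\tag{11}$$

*Third part.* Let $c_s$ and $\hat c_s$ be the averages over $i$ of $C_i^s$ and $\lceil C_i^s\rceil$. By Lemma 4.2(a),

$$\|c_s\|_s^2\le\tfrac1N\langle Kb^s,\mathcal L_sKb^s\rangle\le2\beta_s^2,$$

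so $\|\hat c_s\|_s^2\le4\beta_s^2+2\xi_s^2$. Nonexpansiveness of the projection in Step 4 gives

$$2\theta\langle\mathcal L_s\hat c_s,z_s-S^\circ\rangle\ge\|z_{s+1}-S^\circ\|_s^2-\|z_s-S^\circ\|_s^2-\theta^2\|\hat c_s\|_s^2.$$

Because $\|z_s-S^\circ\|\le1$, the differences of squared distances sum to at least

$$-\operatorname{tr}P_1-\sum_{s=2}^t\operatorname{tr}(P_s-P_{s-1})=-\operatorname{tr}P_t.$$

Replacing $\hat c_s$ by $c_s$ changes the inner product by at most $\delta\operatorname{tr}P_s$. Hence

$$\sum_{s\le t}\langle\mathcal L_sc_s,z_s-S^\circ\rangle\ge-\frac{\operatorname{tr}P_t}{2\theta}-\sum_{s\le t}\big(2\theta\beta_s^2+\theta\xi_s^2+\delta\operatorname{tr}P_s\big).\tag{12}$$

*Conclusion.* Sum (10) over $s$ and add (11) and (12). Using $\beta_s\le ma_s+\xi_s$ and $5\theta m^2=\frac14$, the terms with index $s$ total at least

$$\tfrac34a_s^2-(m+1)\xi_sa_s-2\xi_s^2-\delta\operatorname{tr}P_s\ \ge\ \tfrac12a_s^2-2m^2\xi_s^2-\delta\operatorname{tr}P_s\ \ge\ \tfrac12a_s^2-\tfrac1T\operatorname{tr}P_t.$$

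The last step uses the choice of $\delta$. The total coefficient of $-\operatorname{tr}P_t$ is therefore at most $10m^2(m+1)+1\le12m^3$. ∎

**Lemma 5.3. (Common price):** Let $t\le T$ and suppose that $\eta\hat S^s\preceq\mathrm I$ for all $s<t$. Then

$$\sum_{s=1}^t\langle D_s,\mathrm I-S^s\rangle\le\frac d\eta+\frac d\mu-g(A_t,R_t)+2\operatorname{tr}P_t+2\eta\sum_{s=1}^ta_s^2.$$

*Proof.* The gradient of $g$ at $(A_s,R_s)$ is $(D_s,\,e^{\mu R_s}-D_s)$. Convexity and the equality in (9) give, for every $s$,

$$g(A_s,R_s)\le g(H_{s-1},R_{s-1})+\langle D_s,z_s-(1+N\delta)\mathrm I\rangle.\tag{13}$$

Now let $s<t$. We have $H_s=A_s+\hat S^s-z_s$ and $\eta(\hat S^s-z_s)\preceq\mathrm I$. Golden–Thompson, the bound $e^x\le1+x+x^2$ for $x\le1$, and $D_s\preceq P_s$ yield

$$g(H_s,R_s)\le g(A_s,R_s)+\langle D_s,\hat S^s-z_s\rangle+\eta\|\hat S^s-z_s\|_s^2.$$

Since $\mathbf 1^\top\Gamma=0$, we have $S^s-z_s=\sum_i\Delta_i^s$, and therefore $\|S^s-z_s\|_s\le a_s$. Also $0\preceq\hat S^s-S^s\preceq N\delta\mathrm I$. Combining these facts with (13),

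$$g(H_s,R_s)-g(H_{s-1},R_{s-1})\le\langle D_s,S^s-\mathrm I\rangle+2\eta a_s^2+2\eta N^2\delta^2\operatorname{tr}P_t.$$

Sum over $s<t$, using $g(0,0)=d/\eta+d/\mu$ and $2\eta N^2\delta^2T\le1$. For the last index, (13) and $z_t\preceq\mathrm I$ give $g(A_t,R_t)\le g(H_{t-1},R_{t-1})$, while (9) gives $\langle D_t,\mathrm I-S^t\rangle\le\operatorname{tr}P_t$. ∎

Lemma 5.3 assumes nothing about the demand in sweep $t$ itself. This lets us prove its hypothesis by induction, together with the main result.

**Theorem 5.4. (Convergence and communication of the sweep dynamics):** Let $f_1,\dots,f_N:\mathbb R^d\to[0,\infty]$ be proper, closed and convex, and let $\epsilon\in(0,1]$. On any connected network, the dynamics of Section 4.3 finds an $\epsilon$-solution of (3). After the preliminary sweep that fixes the units, it uses

$$O\big(\epsilon^{-1}\log^4(2Nd/\epsilon)\big)\ \text{ sweeps and }\ O\big(d^2\epsilon^{-1}\log^6(2Nd/\epsilon)\big)\ \text{ bits per link},$$

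with absolute implied constants.

*Proof.* We show by induction on $t\le T$ that

$$t\big(F(\bar W^t)-F^*\big)+\eta\sum_{s\le t}a_s^2+\frac{g(A_t,R_t)}4+\frac{\tau_t}{4\lambda}\le\epsilon TF^*.\tag{14}$$

All terms on the left are nonnegative. If (14) holds at time $s$, then (6), (7) and $\epsilon T\le7m^4$ give

$$\tau_s\le\epsilon TF^*/m^2\le140m^4Nd/\epsilon\le e^m.$$

Thus $\lambda\hat S^s\preceq m\mathrm I$, that is, $\eta\hat S^s\preceq\mathrm I$. So the induction hypothesis makes Lemma 5.3 available at time $t$. For $t=1$ that lemma needs no hypothesis.

We first bound the last term of (4). The definitions of $H_{t-1}$ and $A_t$ give

$$\sum_{s\le t}(S^s-\mathrm I)\preceq A_t-z_t+\hat S^t+tN\delta\mathrm I\preceq(A_t-R_t)+R_t+\hat S^t+\mathrm I.$$

Let $\nu:=\operatorname{tr}D^*\le F^*/2$. By (6) and (7), $\nu e^{-m}\le\frac14$. Since $x\le m+e^{x-m}$ for all real $x$, every $X\in\mathbb S^d$ and $\alpha>0$ satisfy

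$$\langle D^*,X\rangle\le\nu\lambda_{\max}(X)\le\frac{\nu m}\alpha+\frac{\operatorname{tr}e^{\alpha X}}{4\alpha}.$$

Apply this to $A_t-R_t$, $R_t$ and $\hat S^t$, with $\alpha=\eta,\mu,\lambda$ respectively. As $m/\eta+m/\mu+m/\lambda+1\le6m^4$, we get

$$\Big\langle D^*,\sum_{s\le t}(S^s-\mathrm I)\Big\rangle\le3m^4F^*+\frac{g(A_t,R_t)}4+\frac{\tau_t}{4\lambda}.\tag{15}$$

For the first term of (4), note that $\langle D_s,S^\circ\rangle\le\langle D_s,\mathrm I\rangle$. Add Lemma 5.3, Lemma 5.1 summed over $s$, and $6\eta$ times Lemma 5.2. Since $72\eta m^3=18$,

$$\sum_{s\le t}\langle\Pi^s,Y^\circ-Y^s\rangle\le d\Big(\frac1\eta+\frac1\mu+\frac t\lambda\Big)+20\operatorname{tr}P_t-g(A_t,R_t)-\eta\sum_{s\le t}a_s^2-\frac{\tau_t}{2\lambda}.\tag{16}$$

By (9), $20\operatorname{tr}P_t\le g(A_t,R_t)/2$. Also $1/\eta+1/\mu+t/\lambda\le5m^2T$. Substituting (15) and (16) into (4) bounds the left side of (14) by

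$$5m^2dT+3m^4F^*\le\tfrac12\epsilon TF^*+\tfrac12\epsilon TF^*.$$

This completes the induction. At $t=T$ it gives $F(\bar W^T)\le(1+\epsilon)F^*$.

Next we implement each iteration with one sweep. The matrices $K$ and $\Gamma$ are linear combinations of the $J_\ell$. Hence agent $i$ needs only sums, or partial sums, over the $k$ blocks containing it. A token with $k$ running sums, each reset at the boundaries of its blocks, supplies the part before $i$ on the forward trip and the part after $i$ on the return trip.

The forward trip of sweep $t$ carries these running sums for $\lceil V_j^t\rceil$ and $\lceil\Delta_j^t\rceil$. It also accumulates $\hat S^t$ and $\sum_j\lceil C_j^t\rceil$. The return trip distributes these two totals. On receiving them, an agent performs Step 4 and the next Step 1, computes $V_i^{t+1}$, and adds $\lceil V_i^{t+1}\rceil$ to the returning running sums. No initial return trip is needed because $V^1=0$, and the final one is omitted. Every token thus holds $O(k)$ matrices.

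Finally, (14), (9) and (7) bound $a_s$, $\operatorname{tr}P_s$ and $\|\hat S^s\|$ by $2^{O(m)}$. Since $K\succeq\mathrm I$ and $P_s\succeq\mathrm I$, we have $\|\Delta_i^s\|_{\mathcal F}\le a_s$, and $\mathcal L_s^{-1}$ is a contraction in the Frobenius norm. So $C_i^s$, $U_i^s$ and $V_i^s$ are also bounded by $2^{O(m)}$. Each transmitted entry is an integer multiple of $\delta/d\ge2^{-O(m)}$, and therefore takes $O(m)$ bits. Each link carries $O(Tkd^2m)=O(d^2m^6/\epsilon)$ bits. ∎

## 6. LOWER BOUNDS

We split the agents into two groups, held by Alice and Bob, and count only communication between the groups. Protocols may use shared randomness and must find an $\epsilon$-solution with probability at least $2/3$. On a path network, the bounds apply to the link separating the groups. All losses below are indicator functions of convex sets.

### 6.1 Number of bits

**Theorem 6.1. (A quadratic number of bits is necessary):** Let $d$ be even and let each group have $d/2$ agents. For $\epsilon\le1/130$, every protocol exchanges at least $d^2/70-2$ bits on some instance of noiseless matrix completion.

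*Proof.* Put $n=d/2$ and $\sigma=1/8$. Let $O$ be a uniformly random $n\times n$ orthogonal matrix. Alice's columns are fully revealed to her, and Bob sees the top half of his, so the feasible matrices are

$$W=\begin{bmatrix}\mathrm I&\mathrm I\\ \sigma O&B\end{bmatrix},\qquad B\in\mathbb R^{n\times n}.$$

The choice $B=\sigma O$ has nuclear norm $\sqrt2\,n\sqrt{1+\sigma^2}$. For general $B$, multiply $W$ on the right by $\frac1{\sqrt2}\left[\begin{smallmatrix}\mathrm I&\mathrm I\\ \mathrm I&-\mathrm I\end{smallmatrix}\right]$ and keep the diagonal blocks. This gives

$$\|W\|_*\ge\sqrt2\,n+\|\sigma O-B\|_*/\sqrt2.$$

As $1+\epsilon\le\sqrt{1+\sigma^2}$, an $\epsilon$-solution satisfies $\|O-B/\sigma\|_*\le2\sigma n=n/4$. If the same $B$ succeeds for $O$ and $O_0$, then $\|O-O_0\|_*\le n/2$, and hence $\operatorname{tr}(O_0^\top O)\ge n/2$.

We claim that $\Pr(\operatorname{tr}O\ge n/2)\le e^{-n^2/24}$. A standard Gaussian matrix has polar decomposition $G=OQ$, with $O$ uniform and independent of $Q$. We have $\mathbb E\operatorname{tr}Q^2=n^2$ and $\mathbb E\operatorname{tr}Q^4=n^2(2n+1)\le3n^3$. Hölder's inequality then gives $\mathbb E\operatorname{tr}Q\ge n^{3/2}/\sqrt3$. By rotational invariance, $\mathbb EQ=c\,\mathrm I$ with $c^2\ge n/3$. Jensen's inequality yields

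$$\mathbb Ee^{uc\operatorname{tr}O}\le\mathbb Ee^{u\operatorname{tr}G}=e^{u^2n/2},$$

and Markov's inequality with $u=c/2$ proves the claim.

Fix the protocol's randomness so that it succeeds with probability at least $2/3$ over $O$. With $b$ bits, Bob has at most $2^{b+1}$ possible outputs. Thus $2/3\le2^{b+1}e^{-n^2/24}$, which gives the result. ∎

### 6.2 Number of sweeps

We reduce from pointer chasing (Nisan and Wigderson, 1993). Alice and Bob hold maps $\pi_A,\pi_B$ from $\{0,1\}^r$ to itself. From a fixed $u_0$, define

$$u_j=\pi_A(u_{j-1})\quad(j\text{ odd}),\qquad u_j=\pi_B(u_{j-1})\quad(j\text{ even}).\tag{17}$$

We use the following bound of Mao et al. (2024, Corollary 1.3). Any randomized protocol with at most $n-1$ messages, Alice speaking first, that computes the last bit of $u_n$ with error at most $1/3$ exchanges $\Omega(2^r/n)$ bits.

**Theorem 6.2. (The rate $1/t$ cannot be improved):** Fix $p\ge1$. Let $d$ be a sufficiently large power of two, let each group have $d$ agents, and let $\epsilon\ge d^{-1/5}$. Every protocol that exchanges at most $d^p$ bits needs, in the worst case, at least

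$$\frac1{20\epsilon\lceil(p+1)\log_2d\rceil}-3$$

alternating messages.

*Proof.* Put $r=\lceil(p+1)\log_2d\rceil$, $\;n=\lfloor1/(20\epsilon r)\rfloor$ and $h=nr$. We may assume $n\ge3$. Choose a power of two $q\in[40h^2,80h^2]$. Then $hq^2\le6400h^5\le d$, so we can label some coordinates of $\mathbb R^d$ by $\{1,\dots,h\}\times\mathbb F_q^2$.

*The instance.* We use the polynomial designs of Nisan and Wigderson (1994). For a bit string $v$ of length $t\le h$, let $\rho_v$ be the uniform probability vector on

$$\{(t,\zeta,v_1+v_2\zeta+\dots+v_t\zeta^{t-1}):\zeta\in\mathbb F_q\}.$$

If $v'\ne v$ has the same length, then $\rho_v$ puts mass at most $h/q$ on the support of $\rho_{v'}$.

View $u\in\{0,1\}^h$ as $n$ words $u_1,\dots,u_n$ of length $r$. Let $a(u)$ be the sum of $\rho_v$ over the $h$ nonempty prefixes $v$ of $u$. Call $u$ *A-consistent* if it satisfies (17) for odd $j$, and *B-consistent* if it does for even $j$. Exactly one string $u^*$ is both. Let $\mathcal A$ and $\mathcal B$ be the convex hulls of the vectors $a(u)$ over the two classes. Alice knows $\mathcal A$ and Bob knows $\mathcal B$.

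Let $\Sigma_j$ be the diagonal matrix formed from row $j$ of a $d\times d$ Hadamard matrix. Alice's $j$th column is constrained to $\Sigma_j\mathcal A/\sqrt d$, and Bob's to $\Sigma_j\mathcal B/\sqrt d$. For all $x\in\mathbb R^d$,

$$\frac1d\sum_j\Sigma_jxx^\top\Sigma_j=\operatorname{diag}(x)^2.\tag{18}$$

If every agent selects $a(u^*)$, then (18) gives $\|W\|_*=\sqrt2\,h$.

*A dual certificate.* Let $v^{(t)}$ be the prefix of $u^*$ of length $t$ with its last bit flipped. Define $x,y\in\mathbb R^d$ coordinatewise. On the support of $\rho_{v^{(t)}}$, set $(x,y)=(1,0)$ if bit $t$ lies in an even-numbered word, and $(x,y)=(0,1)$ otherwise. On all other coordinates, set $x=y=1/\sqrt2$. By (18), the matrix with columns $\Sigma_jx/\sqrt d$ and $\Sigma_jy/\sqrt d$ has spectral norm one. Hence every feasible $W$ satisfies

$$\|W\|_*\ge x^\top\bar a+y^\top\bar b,$$

where $\bar a\in\mathcal A$ and $\bar b\in\mathcal B$ are the averages of the points selected by the two groups.

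Every string $v\ne v^{(t)}$ of length $t$ has $x^\top\rho_v\ge1/\sqrt2-h/q$. An A-consistent string $u\ne u^*$ first differs from $u^*$ in an even-numbered word. Exactly one of its prefixes has the form $v^{(t)}$, and that prefix contributes $1$. So every A-consistent $u$ satisfies

$$x^\top a(u)\ge\frac h{\sqrt2}-\frac{h^2}q+\Big(1-\frac1{\sqrt2}\Big)\mathbf 1_{u\ne u^*}.$$

Symmetrically, $y^\top\bar b\ge h/\sqrt2-h^2/q$.

*Decoding.* Alice writes $\bar a$ as any convex combination $\sum_u\alpha_ua(u)$ over A-consistent strings. If $W$ is an $\epsilon$-solution, the preceding bounds give

$$\Big(1-\frac1{\sqrt2}\Big)(1-\alpha_{u^*})\le\sqrt2\,\epsilon h+\frac{2h^2}q\le\frac{\sqrt2+1}{20}.$$

Thus $\alpha_{u^*}>1/2$, and Alice identifies $u^*$.

Suppose the protocol uses at most $n-3$ messages. Add an opening message from Alice if necessary, and a closing one with the answer. This solves pointer chasing with at most $n-1$ messages and $d^p+2$ bits. Since $2^r/n\ge d^{p+4/5}$, this is impossible for large $d$. ∎

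On a path, a sweep sends two messages across the middle link. In the setting of Theorem 6.2, our algorithm sends fewer than $d^3$ bits across that link for large $d$. Taking $p=3$ shows that its number of sweeps is optimal within a factor $O(\log^5d)$.

## 7. CONCLUSIONS

We have shown that nuclear-norm regularization with arbitrary nonnegative convex losses can be solved in $1/\epsilon$ sweeps of $d\times d$ messages, up to logarithms. At fixed small accuracy, this determines the worst-case cost per link as $d^2$ bits, up to logarithms. For $\epsilon\ge d^{-1/5}$ it also determines the worst-case number of sweeps, which messages of any polynomial length cannot substantially reduce.

The guarantees concern communication on a fixed undirected network. They assume exact local solves, and we have not optimized the constants. A sweep takes $O(N)$ consecutive hops, which is comparable to the diameter on paths and rings but larger on well-connected graphs. Our two lower bounds are separate, and we do not prove that the product $d^2/\epsilon$ is necessary. That question remains open, as does the extension to time-varying directed networks.
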